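\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\mcv}{m_{\rm cv}}
\newcommand{\cost}{m_{\rm cv}^{\star}}
\newcommand{\ex}{\varepsilon_{\rm x}}
\newcommand{\eg}{\varepsilon_{\rm g}}
\newcommand{\ecv}{\epsilon_{\rm cv}}
\newcommand{\TV}{\mathrm{TV}}

\title{Cross Validation with One Measurement in Gaussian Compressive Sensing and its Worst-Case Optimality}
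\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross validation (CV) lets a compressive sensing receiver choose among $d$ decoders without knowing the sparsity or the noise level. The standard guarantees pay for this with a number of additional measurements proportional to $\log d$. This paper asks how many are needed to match, in distribution, an oracle that picks the best of $d$ arbitrary decoders of $m$ measurements. A small fixed tolerance is allowed in probability, and in error relative to the size of signal and noise. For Gaussian matrices with $N\ge 2m$ columns and Gaussian noise of unknown, possibly zero, level, we prove that the worst-case answer is exactly one when $m$ is large, $d\ge2$ and $\log d=o(\sqrt m)$. Sufficiency follows from an explicit rank-one modification of the data, after which each decoder is run once. Necessity holds already for two decoders, and rests on a Kakeya-type construction of signal distributions with prescribed projections. The answer jumps to order $\log d$ when $36\sqrt m\le\log d\le N$. For Rademacher matrices with $N\ge d2^m$ it is of order $\log d$ for every $d\ge2$. As an application, for Gaussian matrices and sufficiently sparse signals in noise, one measurement stops orthogonal matching pursuit within a factor $1+o(1)$ of the oracle value of squared error plus noise variance.
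\end{abstract}

\section{Introduction}

Compressive sensing recovers an $N$-dimensional signal from $m\ll N$ linear measurements by exploiting structure such as sparsity \cite{donoho,candes}. Nearly every recovery method has a parameter that should be matched to the unknown signal. Examples are the number of iterations of orthogonal matching pursuit (OMP) \cite{tropp}, the sparsity level of CoSaMP \cite{cosamp}, and the weight of an $\ell_1$ penalty. The user therefore holds a list of $d$ decoders and does not know which output to trust. The residual is a poor guide, because it favors the output that overfits most.

Cross validation (CV) resolves the difficulty by keeping $\mcv$ further measurements away from the decoders and using them to score the outputs. Measurements are the very resource that compressive sensing is meant to save. The basic question about the method is thus how many of them must be given up in exchange for the missing prior knowledge.

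\subsection{Related Works}

Boufounos, Duarte and Baraniuk \cite{bdb} introduced CV as a stopping rule for sparse recovery. Ward \cite{ward} showed through the Johnson--Lindenstrauss lemma that $O(\alpha^{-2}\log d)$ validation measurements estimate $d$ recovery errors to relative accuracy $\alpha$. Our starting point is the paper of Zhang, Chen, Boufounos and Gu \cite{zcbg}. It separates the problems of error estimation and error comparison, and treats the noise as one more coordinate of the signal. It then compares cross validated OMP with the oracle iterate, under a normal approximation and with $\mcv$ again of order $\log d$. The trade-off between $m$ and $\mcv$ is examined there by simulation. Malioutov, Sanghavi and Willsky \cite{msw} observed that one fresh Gaussian measurement certifies \emph{exact} noiseless recovery, but their estimates of a nonzero error become accurate only as the number of fresh measurements grows. Validation queries for Fourier sensing are designed in \cite{bafarassat}.

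In statistics, estimators can be tuned without splitting the sample if they are affine \cite{bellec} or Lipschitz \cite{bz} in Gaussian observations. Without assumptions on the data, black-box evaluation of an algorithm is severely limited \cite{lb}. We borrow two ideas from this literature. The first is to split a Gaussian vector into independent parts by mixing it with another one, which is known as randomization or data fission \cite{tt,fission}. The second is sample amplification \cite{agsv,aghsv}, in which a small deficit of data is hidden, in total variation, by the natural fluctuations of the sample. Applied to the measurement noise, these ideas give nothing when the noise vanishes. We apply them to a row of the sensing matrix, conditionally on the measurements.

Our main lower bound is inspired by the Venetian blind constructions of sets with prescribed projections, due to Davies \cite{davies} and Falconer \cite{falconer}, and by the link between projections of random Cantor sets and critical branching \cite{ps}. We need a quantitative version for probability densities, which is proved here from first principles.

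\subsection{Our Contribution}

We define the \emph{cost of cross validation} as the number of additional measurements needed to match the oracle, in the worst case over decoders, signals and levels of Gaussian noise. A tolerance $\alpha$ is allowed in probability and in normalized error (Definition \ref{def:cost}). For fixed $\alpha\le1/100$ and $d\ge 2$ we obtain the following values.

\begin{center}
\begin{tabular}{lll}
\toprule
Sensing matrix & Number of decoders & Cost\\
\midrule
Gaussian, $N\ge2m$ & $\log(10d/\alpha)\le\alpha^3\sqrt m/200$ & exactly $1$\\
Gaussian, $N\ge2m$ & $36\sqrt m\le\log d\le N$ & $\Theta(\log d)$\\
Rademacher, $N\ge d2^m$ & any & $\Theta(\log d)$\\
\bottomrule
\end{tabular}
\end{center}

The upper bound in the first line comes from an algorithm that solves both problems of \cite{zcbg}, estimation and comparison, with one measurement. Nothing is assumed about the decoders, and the noise level may be unknown or zero. The tolerance tends to zero whenever $\log d=o(\sqrt m)$. The decoders are run on slightly rotated data, so the comparison with the oracle is in distribution.

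The matching lower bound is the harder part. For every $N>m$ we construct two decoders of noiseless measurements such that any procedure using the same measurements has, for some signal $\x$, a mean squared error exceeding that of the better decoder by $0.19(1-m/N)\|\x\|^2$. The obstruction is confined to extremely high signal-to-noise ratios. If that ratio has a known bound $e^{o(\sqrt m)}$ and $\log d=o(\sqrt m)$, we show that the last measurement can be replaced by repeated runs of the decoders.

Section \ref{sec:pre} fixes the notation and describes the algorithm. Section \ref{sec:one} analyzes it, and Section \ref{sec:omp} applies it to OMP and other sparse decoders. Section \ref{sec:cost} determines the cost for Gaussian matrices, and Section \ref{sec:rad} treats Rademacher matrices. Section \ref{sec:end} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

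\subsection{Notations}

A deterministic signal $\x\in\R^N$ is observed through
\[
\y=\A\x+\bb n,\qquad \bb n\sim\mathcal N(0,\sigma^2\bb I),\qquad \sigma\ge0 .
\]
The matrix $\A$ is independent of $\bb n$ and, unless stated otherwise, has i.i.d.\ standard normal entries. This is the model of \cite{zcbg} multiplied by $\sqrt m$. A \emph{measurement} is a row of $\A$ together with its entry of $\y$. A \emph{decoder} is a Borel map from $m$ measurements to $\R^N$. Given outputs $\hx^1,\dots,\hx^d$, we write, as in \cite{zcbg},
\[
\ex^p=\|\x-\hx^p\|^2,\qquad \eg^p=\ex^p+\sigma^2,\qquad \|\x_{\rm g}\|^2=\|\x\|^2+\sigma^2 .
\]
The oracle index $o$ minimizes $\ex^p$. A prime denotes transposition, $\varphi_{\bb S}$ is the density of $\mathcal N(0,\bb S)$, and $\TV$ is the total variation distance. Logarithms are natural unless a base is shown, and $c_0,c_1,C$ are positive absolute constants.

\begin{definition}[Cost of cross validation]\label{def:cost}
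For decoders $\Delta_1,\dots,\Delta_d$, let $E^o=\min_p\|\Delta_p(\A,\y)-\x\|$ be the oracle error on $m$ measurements. Let $0<\alpha<1$. The cost $\cost=\cost(m,N,d,\alpha)$ is the least $\mcv\ge0$ with the following property. For any $d$ decoders there is a possibly randomized procedure that maps $m+\mcv$ measurements to an estimate $\hx$ satisfying
\begin{equation}\label{eq:cost}
\Pp\big(\|\hx-\x\|>s+\alpha\|\x_{\rm g}\|\big)\le\Pp(E^o>s)+\alpha
\end{equation}
for all $\x\in\R^N$, $\sigma\ge0$ and $s\ge0$.
\end{definition}

Ward's argument \cite{ward} gives the following bound.

\begin{lemma}\label{lem:ward}
For Gaussian and for Rademacher matrices, $\cost\le C\alpha^{-4}\log(2d/\alpha)$.
\end{lemma}

\begin{proof}
Add the zero vector to the candidates, so that $\eg^o\le\|\x_{\rm g}\|^2$. The validation residuals of $\hx^p$, divided by $\sqrt{\eg^p}$, are i.i.d.\ with unit variance and bounded sub-Gaussian norm. By Bernstein's inequality and a union bound, with probability $1-\alpha$ their mean squares all lie within $1\pm\alpha^2/3$. The candidate with the least residual then has $\eg^p\le(1+\alpha^2)\eg^o$. Hence $\ex^p\le\ex^o+\alpha^2\|\x_{\rm g}\|^2$.
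\end{proof}

\subsection{Rotated Cross Validation}

The algorithm, which we call R-CV, is given in Table \ref{tab:alg}. The $m+1$ measurements are divided into a pilot block of $m-n$ rows, a working block of $n$ rows, and one extra measurement. The pilot estimate $\x_0$ may be any function of the pilot block. It is optional, and the basic case is $n=m$, $\x_0=0$. We write
\[
\bb h=\x-\x_0,\qquad \nu^2=\|\bb h\|^2+\sigma^2,
\]
so that $\nu=\|\x_{\rm g}\|$ in the basic case.

\begin{table}[t]
\renewcommand{\arraystretch}{1.25}
\caption{R-CV Algorithm}\label{tab:alg}
\begin{center}
\begin{tabular}{l}
\toprule
{\bf Input:} pilot block $(\A_0,\y_0)$, working block $(\bb B,\bb b)$, extra measurement $(\bb a_*,y_*)$,\\
\hspace{3.4em} decoders $\Delta_1,\dots,\Delta_d$, parameter $r$.\\
\midrule
{\bf Initialize:} compute $\x_0$ from $(\A_0,\y_0)$; set $\phi=\arcsin\sqrt{r/n}$;\\
\hspace{1.5em} $\bb e=\bb b-\bb B\x_0$, \ $e_*=y_*-\bb a_*'\x_0$, \ $R=\|\bb e\|$, \ $\bm\theta=\bb e/R$, \ $\bb u=\bb B'\bm\theta$.\\
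{\bf Rotate:} $\tilde{\bb B}=\bb B+\bm\theta(\bb u\cos\phi-\bb a_*\sin\phi-\bb u)'$;\\
\hspace{1.5em} $\tilde{\bb b}=\tilde{\bb B}\x_0+(R\cos\phi-e_*\sin\phi)\bm\theta$;\\
\hspace{1.5em} $\bb a_{\rm cv}=\bb u\sin\phi+\bb a_*\cos\phi$, \ $\bb z=\x_0+R\,\bb a_{\rm cv}/\sqrt{nr}$.\\
{\bf Decode:} apply each $\Delta_p$ to the $m$ rows of $(\A_0,\y_0)$ and $(\tilde{\bb B},\tilde{\bb b})$, giving $\hx^p$.\\
{\bf Score:} $\ecv^p=R^2/n+\|\hx^p-\bb z\|^2-\|\x_0-\bb z\|^2$.\\
{\bf Return:} $\hx=\hx^{\hat p}$, where $\hat p$ minimizes $\ecv^p$.\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The idea is as follows. After an orthogonal change of rows, the whole residual of the working block sits in the single measurement $(\bb u,R)$. R-CV rotates this measurement against the extra one by a small angle. The held-out row $\bb a_{\rm cv}$ receives the energy of $r$ ordinary measurements. The decoders keep all $m$ rows and lose only that energy. Since the energy of the block fluctuates by an amount of order $\sqrt n$ in any case, the loss cannot be detected when $r\ll\sqrt n$. Apart from the pilot and the decoders, the algorithm takes $O((m+d)N)$ operations.

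If $\nu=0$, then $\bb e=0$, and we let $\bm\theta$ be a fixed unit vector. In this case $\bb z=\x$ and the rotated data have exactly the original law, so the conclusions below are trivial. The proofs assume $\nu>0$.

\section{Cross Validation with One Measurement}\label{sec:one}

Probabilities in this section are conditional on the pilot block.

\subsection{Distribution of the Rotated Data}

\begin{lemma}\label{lem:split}
Let $1\le r\le n/8$. Then
\begin{equation}\label{eq:tv}
\TV\big((\tilde{\bb B},\tilde{\bb b}),(\bb B,\bb b)\big)\le r/\sqrt n .
\end{equation}
Moreover, with $\chi=R^2/(n\nu^2)$,
\begin{equation}\label{eq:z}
\bb z-\x=(\chi-1)\bb h+\nu\sqrt{\chi/r}\,\Big(\bb g+\frac{e_*\cos\phi}{\nu^2}\,\bb h\Big).
\end{equation}
Here $n\chi$ is chi-square with $n$ degrees of freedom and $e_*\sim\mathcal N(0,\nu^2)$. The vector $\bb g$ is centered Gaussian with covariance at most $\bb I$, and is independent of $(\tilde{\bb B},\bb e,e_*)$.
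\end{lemma}

\begin{proof}
See Appendix \ref{app:split}.
\end{proof}

The bound \eqref{eq:tv} involves neither the dimension nor the noise level. It passes to the joint law of all the outputs, however unstable the decoders may be.

\subsection{Recovery Error Estimation and Comparison}

\begin{theorem}\label{thm:one}
Let $0<\delta<1$ and $L=\log(5d/\delta)$. Suppose that $L\le r\le n/8$, and put $\eta=\sqrt{L/r}$. For any decoders, any $\x$ and any $\sigma\ge0$, with probability at least $1-\delta$,
\begin{align}
|\ecv^p-\eg^p|&\le11\,\eta\,\nu\big(\nu+\sqrt{\ex^p}\big)\quad\text{for all }p,\label{eq:est}\\
\|\hx-\x\|&\le\min_p\|\hx^p-\x\|+10\,\eta\,\nu .\label{eq:cmp}
\end{align}
Consequently, for every $s\ge0$,
\begin{equation}\label{eq:dom}
\Pp\big(\|\hx-\x\|>s+10\eta\nu\big)\le\Pp(E^o>s)+\delta+r/\sqrt n .
\end{equation}
\end{theorem}

\begin{proof}
By the chi-square bound of \cite{lm}, $|\chi-1|\le2\sqrt{L/n}+2L/n$ except with probability $2e^{-L}$. Since $L/n\le\eta^2/8$ and $\eta\le1$, this gives $|\chi-1|\le\eta$ and $\chi\le2$. Except with probability $e^{-L}$ we have $|e_*|\le\nu\sqrt{2L}$.

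Let $\bb v$ be one of the $2d$ vectors $\hx^p-\x_0$ and $\hx^p-\hx^o$. It is independent of $\bb g$, so $|\langle\bb g,\bb v\rangle|\le\sqrt{2L}\|\bb v\|$ except with probability $e^{-L}$. The exceptional probabilities sum to $(2d+3)e^{-L}\le\delta$. Outside these events, \eqref{eq:z} and $\|\bb h\|\le\nu$ give
\begin{equation}\label{eq:inner}
|\langle\bb z-\x,\bb v\rangle|\le5\eta\nu\|\bb v\|
\end{equation}
for all $2d$ vectors. Expanding the squares shows that
\[
\ecv^p-\eg^p=(\chi-1)\nu^2-2\langle\bb z-\x,\hx^p-\x_0\rangle .
\]
Together with $\|\hx^p-\x_0\|\le\nu+\sqrt{\ex^p}$, this proves \eqref{eq:est}. The same identity and $\ecv^{\hat p}\le\ecv^o$ give
\[
\ex^{\hat p}-\ex^o\le2\langle\bb z-\x,\hx^{\hat p}-\hx^o\rangle\le10\eta\nu\Big(\sqrt{\ex^{\hat p}}+\sqrt{\ex^o}\Big),
\]
which proves \eqref{eq:cmp}. Finally, \eqref{eq:dom} follows from \eqref{eq:cmp} and \eqref{eq:tv}.
\end{proof}

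\begin{remark}[Parameter setting]
The parameter $r$ plays the role that $\mcv$ plays in ordinary CV, but increasing it consumes no rows. Any choice $L\ll r\ll\sqrt n$ makes both $\eta$ and $r/\sqrt n$ small. They are equal to $(L/\sqrt n)^{1/3}$ when $r=(nL)^{1/3}$, a choice that uses no information about the signal or the noise.
\end{remark}

\section{OMP and Other Sparse Decoders}\label{sec:omp}

Theorem \ref{thm:one} measures accuracy against the pilot error $\nu$. With a crude pilot it yields relative bounds of the kind sought in \cite{ward,zcbg}. Define
\[
\omega_k^2=\sigma^2+\min_{\|\bb v\|_0\le k}\|\x-\bb v\|^2,\qquad k_0=\Big\lfloor\frac{c_0m}{\log(eN/m)}\Big\rfloor ,
\]
where $c_0$ is sufficiently small. We use a theorem of T.~Zhang \cite{tzhang}: if $\bm\Phi$ has restricted isometry constant $\delta_{31k}\le1/3$, then $30k$ iterations of OMP on $(\bm\Phi,\bb b)$ return $\x_0$ with $\|\x_0-\bb v\|\le C\|\bb b-\bm\Phi\bb v\|$ for every $k$-sparse $\bb v$.

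\begin{theorem}\label{thm:omp}
Let $N\ge m$, $k_0\ge1$, $n=\lfloor m/2\rfloor\ge64$ and $L=\log(5dm)\le\sqrt n$. Run R-CV with $r=(nL)^{1/3}$, using $30k_0$ iterations of OMP as the pilot. Suppose that all decoders return $k$-sparse vectors, where $k_0\le k\le N$ and $\omega_k>0$. Put $\Lambda=\omega_{k_0}^2/\omega_k^2$ and $\eta=(L/\sqrt n)^{1/3}$. With probability at least $1-1/m-Ce^{-c_1m}$,
\[
\max_p\Big|\frac{\ecv^p}{\eg^p}-1\Big|\le C\Lambda\eta,\qquad \eg^{\hat p}\le\big(1+C\sqrt\Lambda\,\eta\big)^2\eg^o .
\]
The joint law of the outputs is within total variation $\eta$ of their law on $m$ ordinary measurements.
\end{theorem}

\begin{proof}
Let $\bb v$ be a best $k_0$-term approximation of $\x$. Except with probability $Ce^{-c_1m}$, the matrix $\A_0/\sqrt{m-n}$ has $\delta_{31k_0}\le1/3$ \cite{bddw}, and $\|\y_0-\A_0\bb v\|^2\le2(m-n)\omega_{k_0}^2$. Zhang's theorem then gives $\nu^2\le C\omega_{k_0}^2$. Each output is $k$-sparse, so $\eg^p\ge\omega_k^2$ and $\nu^2\le C\Lambda\eg^p$ for all $p$. Now apply Theorem \ref{thm:one} with $\delta=1/m$, and \eqref{eq:tv}.
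\end{proof}

For polynomially many decoders, both bounds are asymptotically exact in each of the following cases.
\begin{itemize}
\item The signal is $k_0$-sparse and $\sigma>0$. Here we may take $k=N$ and $\Lambda=1$, so the decoders are arbitrary. This covers the iterates of OMP, with no assumption that the oracle iterate contains the true support.
\item The signal is arbitrary with $\omega_{k_0}>0$, and the outputs are $k_0$-sparse. Again $\Lambda=1$.
\item The sorted magnitudes of $\x$ are of order $i^{-\beta}$ for a fixed $\beta>1/2$, $2m\le N\le m^{O(1)}$, and $k=m$. Then $\Lambda=O(\log^{2\beta-1}m)$. This covers the entire OMP path, even without noise.
\end{itemize}

\section{The Cost of Cross Validation}\label{sec:cost}

We now state the main result.

\begin{theorem}\label{thm:main}
Let the sensing matrix be Gaussian, and let $N\ge2m$, $d\ge2$ and $0<\alpha\le1/100$.
\begin{itemize}
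\item If $\log(10d/\alpha)\le\alpha^3\sqrt m/200$, then $\cost=1$.
\item If $36\sqrt m\le\log d\le N$, then $\frac1{14}\log d\le\cost\le C\alpha^{-4}\log(2d/\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
In the first case, apply \eqref{eq:dom} with $n=m$, $\x_0=0$, $\delta=\alpha/2$ and $r=\alpha\sqrt m/2$. The hypothesis says that $10\eta\le\alpha$, and it forces $m\ge10^4$. Hence $\cost\le1$, and Theorem \ref{thm:zero} below gives $\cost\ge1$. The second case follows from Theorem \ref{thm:many} below and Lemma \ref{lem:ward}.
\end{proof}

\subsection{One Measurement Is Necessary}

\begin{theorem}\label{thm:zero}
Let $N>m\ge1$, $d\ge2$, $\sigma=0$ and $\gamma_d=\max\{0.19,\,1-2/\sqrt d\}$. There are decoders $\Delta_1,\dots,\Delta_d$ such that, for every procedure $\hx$ using the same $m$ Gaussian measurements, some $\x\ne0$ satisfies
\begin{equation}\label{eq:regret}
\E\|\hx-\x\|^2\ge\min_p\E\|\Delta_p(\A,\y)-\x\|^2+\gamma_d\Big(1-\frac mN\Big)\|\x\|^2 .
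\end{equation}
Moreover, $\cost\ge1$ whenever $N\ge2m$, $m\ge10^4$ and $\alpha\le1/100$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:zero}.
\end{proof}

To see the difficulty, place a tiny cluster of signals around each of many centers, and let each decoder serve a fraction $1/d$ of the clusters. Knowing the right decoder helps substantially only if a moderate number of false clusters is consistent with the data. This number is about $\varphi_{\bb I}(\y)$ times the total volume of the projected clusters. The factor $\varphi_{\bb I}(\y)$ fluctuates by $e^{\pm\Theta(\sqrt m)}$, so for clusters of an ordinary shape the number is nearly always either zero or huge. We need clusters whose projected volume depends on the matrix in a way that cancels this fluctuation.

The next lemma provides them. Let $D>m$, and let $\mathcal K$ be the set of continuous, compactly supported probability densities on $\R^D$. For $f\in\mathcal K$, $\bm\xi\sim f$ and $\W\in\R^{m\times D}$ of rank $m$, let $\rho_f(\W,\cdot)$ be the density of $\W\bm\xi$. Define
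\[
\Psi_f(\W,u)=\int_{\R^m}\big(1-e^{-u\rho_f(\W,\bb t)}\big)\,d\bb t,\qquad u\ge0 .
\]

\begin{lemma}[Prescribed projections]\label{lem:sundial}
Let $\tau:\R^{m\times D}\to[0,\infty)$ be measurable, with $\tau(\bb G\W)=\tau(\W)/|\det\bb G|$ for every invertible $\bb G$. There are $f_1,f_2,\ldots\in\mathcal K$ such that, for almost every $\W$ and all $u\ge0$,
\[
\lim_{l\to\infty}\Psi_{f_l}(\W,u)=\frac{u}{1+\tau(\W)u}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:sundial}.
\end{proof}

The limit is the value of $\Psi$ for a density that occupies a set of volume $1/\tau(\W)$ and has exponentially distributed heights on it. In this sense the effective volumes of the projections of a distribution can be prescribed freely, subject only to the change-of-variables rule.

\begin{remark}
Theorem \ref{thm:zero} also rules out error estimation without an extra measurement. If the errors of these decoders could be estimated accurately from their own data, then minimizing the estimates would achieve \eqref{eq:cost} with $\mcv=0$.
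\end{remark}

\subsection{The Role of the Noise}

In Table \ref{tab:alg}, the value $y_*$ affects neither $\tilde{\bb B}$ nor $\bb z$. It fixes a single scalar in $\tilde{\bb b}$. When there is some noise, this scalar can be found by trial.

\begin{theorem}\label{thm:noise}
Let $Q\ge1$ be an integer and $0<\delta<1$. Let $L=\log(25Q^2d/\delta)\le r\le m/8$ and $\eta=\sqrt{L/r}$. There is a procedure that uses only $m$ Gaussian measurements, runs each decoder at most $5Q^2$ times, and satisfies, for all $\x$, $\sigma>0$ and $s\ge0$,
\[
\Pp\big(\|\hx-\x\|>s+10\eta\|\x_{\rm g}\|\big)\le\Pp(E^o>s)+\delta+\frac r{\sqrt m}+\frac{2\|\x_{\rm g}\|}{Q\sigma}.
\]
\end{theorem}

\begin{proof}
Take $n=m$ and $\x_0=0$. Generate $\bb a_*$ artificially, and let $y_*$ be the unobserved value that it would have measured. Put $\hat\nu=R/\sqrt m$ and draw $U$ uniformly from $[-\frac12,\frac12]$. Run R-CV with $y_*$ replaced by each of the guesses $\hat\nu(j+U)/Q$, $|j|\le Q^2+1$, and return the candidate with the least score among all runs. There are at most $5Q^2d$ candidates. They are functions of $(\tilde{\bb B},\bb e,U)$ and hence independent of $\bb g$, so the proof of \eqref{eq:cmp} applies to the pooled list.

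The point of the infinite grid nearest to $y_*$ is $y_*+\hat\nu U_1/Q$, where $U_1$ is uniform on $[-\frac12,\frac12]$ and independent of the $m+1$ measurements. It is among the guesses unless $|y_*|>Q\hat\nu$, an event of probability at most $m/((m-2)Q^2)\le4/(3Q^2)$. Given the other data and $U_1$, the value $y_*$ is normal with variance $\sigma^2$. Replacing it by the grid point therefore changes the law of the $m+1$ measurements by at most
\[
\frac{\E\,\hat\nu|U_1|}{Q\sigma\sqrt{2\pi}}\le\frac{\nu}{10Q\sigma}
\]
in total variation. Apply \eqref{eq:tv} to this run, and use $\nu\ge\sigma$.
\end{proof}

Thus no extra measurement is needed if $\log d=o(\sqrt m)$ and $\|\x\|/\sigma$ has a known bound $e^{o(\sqrt m)}$. The measurement used by R-CV removes both this restriction and the repeated runs.

\subsection{Very Many Decoders}

\begin{theorem}\label{thm:many}
For Gaussian matrices with $N\ge2m$, $\log d\le N$ and $\alpha\le1/100$,
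\[
\cost>\frac{\log d-18\sqrt m}{7}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:many}. The argument adapts the classical threshold decoding and converse bounds of channel coding, as presented in \cite{ppv}.
\end{proof}

\section{Beyond Gaussian: Rademacher Sensing Matrices}\label{sec:rad}

It is shown in \cite{zcbg} that the ordinary CV residual has smaller variance for Rademacher matrices than for Gaussian ones. In terms of worst-case cost, the ranking is reversed once the dimension is large.

\begin{theorem}\label{thm:rad}
Let $\A$ have i.i.d.\ uniform $\pm1$ entries. Let $d\ge2$, $N\ge d2^m$ and $\alpha\le1/100$. Then
\[
\lfloor\log_2d\rfloor\le\cost\le C\alpha^{-4}\log(2d/\alpha).
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lem:ward}. For the lower bound, let $K=2^m$ and $\sigma=0$, and let $\x$ be uniform on the first $dK$ coordinate vectors. Divide these into $d$ classes of size $K$. Decoder $p$ returns the first vector of class $p$ whose column equals $\y$, or zero if there is none. The decoder of the true class is exact with probability equal to the expected number of distinct columns in the class, divided by $K$. This is $1-(1-1/K)^K\ge1-1/e$.

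If \eqref{eq:cost} holds, then taking $s=0$ and rounding $\hx$ identifies $\x$ with probability at least $1-1/e-\alpha>1/2$. Given the matrix, however, $m+\mcv$ measurements take at most $2^{m+\mcv}$ values. No rule succeeds with probability above $2^{m+\mcv}/(dK)=2^{\mcv}/d$. Hence $\mcv>\log_2d-1$.
\end{proof}

\section{Conclusion}\label{sec:end}

For Gaussian sensing with $N\ge2m$, large $m$ and a small fixed tolerance, choosing among $d\ge2$ arbitrary decoders costs exactly one measurement in the worst case, provided that $\log d=o(\sqrt m)$. In this range the logarithmic cost of ordinary CV comes from holding out rows that are chosen without looking at the data. The logarithmic cost cannot be avoided when $36\sqrt m\le\log d\le N$, or for exponentially wide Rademacher matrices.

Our constants have not been optimized, and we have not studied R-CV numerically at moderate sizes. We also leave open the cost for Rademacher matrices with polynomially many columns, and for partial Fourier matrices.

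\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

The residuals $(\bb e,e_*)$ are i.i.d.\ $\mathcal N(0,\nu^2)$. Regressing each row on its residual gives
\[
\begin{bmatrix}\bb B\\ \bb a_*'\end{bmatrix}=\frac1{\nu^2}\begin{bmatrix}\bb e\\ e_*\end{bmatrix}\bb h'+\bb G ,
\]
where $\bb G$ is independent of $(\bb e,e_*)$ and has i.i.d.\ rows $\mathcal N(0,\bb I-\bb h\bb h'/\nu^2)$. The algorithm multiplies this identity on the left by the rotation through $\phi$ in the plane spanned by $(\bm\theta,0)$ and $(\bb 0,1)$. The rotation depends only on $\bb e$. The rotated $\bb G$ therefore has the same law and is still independent of $(\bb e,e_*)$. Call its first $n$ rows $\tilde{\bb G}$ and its last row $\bb g'$. With $\tilde{\bb e}=(R\cos\phi-e_*\sin\phi)\bm\theta$, we obtain
\[
\tilde{\bb B}=\tilde{\bb e}\bb h'/\nu^2+\tilde{\bb G},\qquad \bb a_{\rm cv}=(R\sin\phi+e_*\cos\phi)\bb h/\nu^2+\bb g .
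\]
Substituting into the definition of $\bb z$ gives \eqref{eq:z} and the stated independence.

The pair $(\tilde{\bb B},\tilde{\bb b})$ is generated from $\tilde{\bb e}$ by the same Markov kernel that generates $(\bb B,\bb b)$ from $\bb e=R\bm\theta$. Since $\bm\theta$, $R$ and $e_*$ are independent, the distance in \eqref{eq:tv} is at most
\begin{equation}\label{eq:two}
\TV(R\cos\phi-e_*\sin\phi,R)\le\TV(R\cos\phi,R)+\TV(R-e_*\sin\phi,R).
\end{equation}
Shifting a unimodal density by $t$ changes it in total variation by at most $|t|$ times its maximum. The density of $\log(R/\nu)$ is unimodal, and by Stirling's bound its maximum is
\[
\frac{2(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}\le\sqrt{n/\pi}.
\]
Since $|\log\cos\phi|\le\frac47r/n$, the first term of \eqref{eq:two} is at most $0.33\,r/\sqrt n$. The density of $R/\nu$ is unimodal with mode $\sqrt{n-1}$, so its maximum is at most $\sqrt{n/(\pi(n-1))}\le0.61$. Conditioning on $e_*$ bounds the second term by $0.61\sqrt{2/\pi}\sqrt{r/n}\le0.49\,r/\sqrt n$. This proves \eqref{eq:tv}.\qed

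\section{Proof of Lemma \ref{lem:sundial}}\label{app:sundial}

A change of variables gives $\Psi_f(\bb G\W,u)=|\det\bb G|\,\Psi_f(\W,u/|\det\bb G|)$. It is therefore enough to treat $\W=[\bb I,\X]$ with $\X\in\R^{m\times q}$, $q=D-m$. We write $\rho_f(\X,\bb t)$ and $\Psi_f(\X,u)$, so that
\begin{equation}\label{eq:rho}
\rho_f(\X,\bb t)=\int_{\R^q}f(\bb t-\X\bb v,\bb v)\,d\bb v .
\end{equation}
Convergence in measure refers to standard Gaussian measure.

Consider measurable functions $\Psi(\X,u)$ that vanish at $u=0$ and are nondecreasing and $1$-Lipschitz in $u$. Equip them with the metric
\[
\mathrm{dist}(\Psi,\Phi)=\E_{\X}\int_0^\infty|\Psi(\X,u)-\Phi(\X,u)|\,e^{-u}\,du .
\]
A convergent sequence has a subsequence that converges at all $u$, for almost every $\X$. Conversely, such pointwise convergence implies convergence in the metric. By the Lipschitz property, composition in $u$ is jointly continuous.

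Let $\mathcal P$ be the closure of $\{\Psi_f:f\in\mathcal K\}$. For $g:\R^{m\times q}\to[0,\infty]$ put $\Phi_g(\X,u)=u/(1+g(\X)u)$, with $\Phi_g=0$ where $g=\infty$. We must show that $\Phi_g\in\mathcal P$ for every measurable $g$. Steps 1--3 hold for all $m,q\ge1$, and Step 5 uses them in two different dimensions.

\subsection{Step 1: $\mathcal P$ Is Closed under Composition}

Let $f,\tilde f\in\mathcal K$. Draw $\bb c_1,\dots,\bb c_K$ independently from $f$, and put $b=K^{-1/m}$. Given these points, let $f_K\in\mathcal K$ be the density of $\bb c_I+b\bm\xi$, where $I$ is a uniform index and $\bm\xi\sim\tilde f$. Then
\[
\rho_{f_K}(\X,\bb t)=\sum_{i=1}^K\rho_{\tilde f}\big(\X,(\bb t-\W\bb c_i)/b\big).
\]
Taking expectations over the $\bb c_i$ and using the continuity of $\rho_f$,
\begin{align}
\E\,e^{-u\rho_{f_K}(\X,\bb t)}&=\Big(1-\frac1K\int\big(1-e^{-u\rho_{\tilde f}(\X,\bb s)}\big)\rho_f(\X,\bb t-b\bb s)\,d\bb s\Big)^K\notag\\
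&\longrightarrow\exp\big(-\rho_f(\X,\bb t)\,\Psi_{\tilde f}(\X,u)\big)\qquad(K\to\infty).\label{eq:cloud}
\end{align}
For fixed $\X$, all these projected densities vanish outside one bounded set. Integrating in $\bb t$ gives $\E\,\Psi_{f_K}(\X,u)\to\Psi_f(\X,\Psi_{\tilde f}(\X,u))$.

Changing one $\bb c_i$ changes $\rho_{f_K}$ by at most $2/K$ in $L^1$, and so changes $\Psi_{f_K}(\X,u)$ by at most $2u/K$. By the Efron--Stein inequality, the variance of $\Psi_{f_K}(\X,u)$ is at most $2u^2/K$. Dominated convergence now gives $\E\,\mathrm{dist}(\Psi_{f_K},\Psi_f\circ\Psi_{\tilde f})\to0$. Hence $\Psi_f\circ\Psi_{\tilde f}\in\mathcal P$, and by continuity $\mathcal P$ is closed under composition.

\subsection{Step 2: Flat Pieces}

Let $\bb w\in\R^m$ be a unit vector, $\bb v\in\R^q\setminus\{0\}$, $s\in\R$ and $a>0$. Put
\begin{equation}\label{eq:atom}
g(\X)=\frac{a}{|\bb w'\X\bb v-s|}.
\end{equation}
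Let $\bm\zeta$ have density $-\log\zeta_1$ on $(0,1)^m$, and set
\[
\bm\xi=a^{-1/m}\begin{bmatrix}\bb I-(1+s)\bb w\bb w'\\ \bb v\bb w'\end{bmatrix}\bm\zeta .
\]
Then $\W\bm\xi=a^{-1/m}\big(\bb I+(\X\bb v-(1+s)\bb w)\bb w'\big)\bm\zeta$. This linear map of $\bm\zeta$ has absolute determinant $1/g(\X)$. Whenever $g=g(\X)$ is finite, the density $\rho$ of $\W\bm\xi$ therefore satisfies
\[
\int(1-e^{-u\rho})=\frac1g\int_0^1\big(1-\zeta_1^{gu}\big)\,d\zeta_1=\frac u{1+gu}.
\]
Add to $\bm\xi$ a small multiple of an independent vector with density in $\mathcal K$. The sum has a density in $\mathcal K$, and its projected density tends to $\rho$ in $L^1$ as the multiple tends to zero. Thus $\Phi_g\in\mathcal P$.

Let $\mathcal G$ be the closure in measure, among $[0,\infty]$-valued functions, of the finite sums of functions \eqref{eq:atom}. It is closed under sums and positive multiples. Since $\Phi_g\circ\Phi_{\tilde g}=\Phi_{g+\tilde g}$, Step 1 gives
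\begin{equation}\label{eq:GP}
g\in\mathcal G\ \Longrightarrow\ \Phi_g\in\mathcal P .
\end{equation}

\subsection{Step 3: Functions of One Linear Form}

We claim that $h(\bb w'\X\bb v)\in\mathcal G$ for every measurable $h:\R\to[0,\infty]$. By scaling and approximation, we may assume that $h$ is a continuous, compactly supported probability density.

Draw $s_1,\dots,s_K$ independently from $h$. Fix $\vartheta\in\R$, and put $Y_i=1/|\vartheta-s_i|$ and $T=K\log K$. Since $y\,\Pp(Y_i>y)\to2h(\vartheta)$ as $y\to\infty$, we have $K\,\Pp(Y_1>T)\to0$ and
\[
\E\min(Y_1,T)=(2h(\vartheta)+o(1))\log K,\qquad \E\min(Y_1,T)^2=O(T).
\]
By Chebyshev's inequality, $\frac1{2T}\sum_iY_i\to h(\vartheta)$ in probability. Set $\vartheta=\bb w'\X\bb v$. Fubini's theorem gives deterministic choices of the $s_i$ for which these sums converge in measure to $h(\bb w'\X\bb v)$. This proves the claim.

\subsection{Step 4: A Density Statement}

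We prove the following for all $m,n\ge1$.
\begin{quote}
$(\ast)_{m,n}$: The finite sums $\sum_ih_i(\bb Z\bb v_i)$, with $h_i\ge0$ measurable on $\R^m$ and $\bb v_i\ne0$, are dense in measure among the nonnegative measurable functions of $\bb Z\in\R^{m\times n}$.
\end{quote}
The case $n=1$ is trivial. Otherwise write $\bb Z=[\X,\bb t]$ with $q=n-1$. Let $\mathcal C$ be the closure in measure of $\{a\rho_f:a\ge0,\ f\in\mathcal K\}$, regarded as functions of $\bb Z$. It is a convex cone. The Riemann sums of \eqref{eq:rho} have the form required in $(\ast)_{m,n}$ and converge pointwise. It therefore suffices to show that $\mathcal C$ contains every nonnegative measurable function.

Let $S=\{\X:X_{ij}\in I\}$, where $I$ is an interval. By Step 3, the function equal to $0$ on $S$ and to $\infty$ elsewhere belongs to $\mathcal G$. By \eqref{eq:GP}, there are $\tilde f_l\in\mathcal K$ with $\Psi_{\tilde f_l}(\X,u)\to u1_S(\X)$ for almost every $\X$ and all $u$. Given $f\in\mathcal K$, let $\rho_{K,l}$ be the random projected density of Step 1 built from $f$ and $\tilde f_l$. Using \eqref{eq:cloud} with $u=1$ and $u=2$, we find for almost every $(\X,\bb t)$ that
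\[
\lim_{l\to\infty}\lim_{K\to\infty}\E\Big(e^{-\rho_{K,l}(\X,\bb t)}-e^{-\rho_f(\X,\bb t)1_S(\X)}\Big)^2=0 .
\]
By bounded convergence, the same holds after integrating over $(\X,\bb t)$ against Gaussian measure. Hence $\rho_f1_S\in\mathcal C$. Passing to limits, $\mathcal C$ is closed under multiplication by $1_S$.

Concentrating $f$ near $\bb v=0$ in \eqref{eq:rho} shows that $h(\bb t)\in\mathcal C$ for every continuous, compactly supported $h\ge0$. It follows that $\mathcal C$ contains the indicator of every box in $\R^{m\times n}$. Nonnegative combinations of these are dense in measure, which proves $(\ast)_{m,n}$.

\subsection{Step 5: All Functions}

By $(\ast)_{1,m}$, every nonnegative measurable function of $\bb z\in\R^m$ is a limit in measure of sums $\sum_ih_i(\bb w_i'\bb z)$ with $h_i\ge0$. For $\bb v\ne0$, the vector $\X\bb v/\|\bb v\|$ is standard Gaussian. Step 3 then gives $h(\X\bb v)\in\mathcal G$ for every nonnegative measurable $h$ on $\R^m$. By $(\ast)_{m,q}$, the cone $\mathcal G$ contains every nonnegative measurable function of $\X$. The lemma follows from \eqref{eq:GP}.\qed

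\section{Proof of Theorem \ref{thm:zero}}\label{app:zero}

We construct a random signal with a class label $J\in\{1,\dots,d\}$, first in a large auxiliary dimension. We compute its minimum mean squared errors with and without knowledge of $J$. We then transfer it to dimension $N$ and deduce the two assertions.

\subsection{Step 1: The Signal Distribution}

Fix $\lambda>0$ and $D>m$. Write $\W=[\bb H,\bb a]$, where $\bb a$ is the last column, and define
\[
\tau(\W)=\lambda^{-1}\varphi_{\bb H\bb H'/(D-1)}(\bb a),
\]
with $\tau=0$ if $\bb H$ has rank less than $m$. This function has the homogeneity required in Lemma \ref{lem:sundial}. Let $f=f_l$ be one of the densities provided by the lemma.

Let $K$ be a multiple of $d$, $b=K^{-1/m}$ and $N_1=D-1+K$. Write the $m\times N_1$ sensing matrix as $\A_1=[\bb H,\bb a_1,\dots,\bb a_K]$, and put $\W_j=[\bb H,\bb a_j]$. Divide $\{1,\dots,K\}$ into $d$ classes of equal size. Draw $k$ uniformly, let $J$ be its class, and draw $\bm\xi\sim f$.

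Let $\bm\delta_k$ be the coordinate vector corresponding to the column $\bb a_k$. The signal $\x_1$ is $\bm\delta_k$ plus the vector $b\bm\xi$ placed on the coordinates corresponding to the columns of $\W_k$. Thus
\[
\y=\A_1\x_1=\bb a_k+b\W_k\bm\xi ,
\]
and $\|\x_1-\bm\delta_k\|\to0$ uniformly as $K\to\infty$.

The posterior probability of the index $j$ is proportional to
\[
\ell_j=\rho_f\big(\W_j,(\y-\bb a_j)/b\big).
\]
The minimum mean squared error for $\bm\delta_k$ is one minus the expected posterior probability of the true index. It equals
\begin{equation}\label{eq:mmse}
1-\E\frac{\ell_k}{\ell_k+S},
\end{equation}
where $S$ is the sum of the $\beta K-1$ competing weights $\ell_j$. Here $\beta=1$ if $J$ is unknown, and $\beta=1/d$ if $J$ is known. The minimum mean squared errors for $\x_1$ differ from these by $o(1)$ as $K\to\infty$.

\subsection{Step 2: The Two Errors}

We let $K\to\infty$, then $l\to\infty$, and then $D\to\infty$. Condition on $k$, $\W=\W_k$ and $\bm\xi$. The weight $\ell_k=\rho_f(\W,\W\bm\xi)$ is almost surely positive and does not depend on $K$. The competing weights are i.i.d. The substitution $\bb a_j=\y-b\bb t$ gives
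\begin{align*}
\E\,e^{-uS}&=\Big(1-\frac1K\int\big(1-e^{-u\rho_f([\bb H,\,\y-b\bb t],\,\bb t)}\big)\varphi_{\bb I}(\y-b\bb t)\,d\bb t\Big)^{\beta K-1}\\
&\longrightarrow\exp\big(-\beta\varphi_{\bb I}(\bb a_k)\Psi_f(\W,u)\big).
\end{align*}
To justify the limit, note that $\y\to\bb a_k$ and that $\rho_f$ is jointly continuous at matrices of rank $m$. If $f$ is supported in the ball of radius $r_f$, the integrand vanishes unless $\|\bb t\|\le r_f(\|\bb H\|+\|\y\|+b\|\bb t\|)$. For large $K$ this confines $\bb t$ to a fixed bounded set.

Hence, given $\W$ alone, $(\ell_k,S)$ converges in law to an independent pair with Laplace transforms
\[
\int\rho_fe^{-u\rho_f}\,d\bb t=\partial_u\Psi_f(\W,u)\qquad\text{and}\qquad \exp\big(-\beta\varphi_{\bb I}(\bb a_k)\Psi_f(\W,u)\big).
\]
Now let $l\to\infty$. The functions $\Psi_{f_l}(\W,\cdot)$ are concave, so their derivatives converge along with them for $u>0$. With $\tau=\tau(\W)>0$, the two transforms tend to
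\[
(1+\tau u)^{-2}\qquad\text{and}\qquad\exp\Big(-\frac{\beta\varphi_{\bb I}(\bb a_k)\,u}{1+\tau u}\Big).
\]
Both are Laplace transforms of probability laws, and the first law has no atom at zero. The conditional mean of $\ell_k/(\ell_k+S)$ therefore converges. Using $\ell/(\ell+S)=\int_0^\infty\ell e^{-u(\ell+S)}du$ and substituting $v=\tau u/(1+\tau u)$, we find that the limit is
\[
\int_0^\infty\frac{2\tau}{(1+\tau u)^3}\exp\Big(-\frac{\beta\varphi_{\bb I}(\bb a_k)u}{1+\tau u}\Big)du=F\Big(\frac{\beta\varphi_{\bb I}(\bb a_k)}{\tau}\Big),
\]
where
\[
F(t)=\int_0^12(1-v)e^{-tv}\,dv=\frac{2(t-1+e^{-t})}{t^2}.
\]
Finally, as $D\to\infty$ we have $\bb H\bb H'/(D-1)\to\bb I$, so $\varphi_{\bb I}(\bb a_k)/\tau\to\lambda$ in probability. By bounded convergence, \eqref{eq:mmse} tends to $1-F(\beta\lambda)$.

The difference of the two errors thus tends to $F(\lambda/d)-F(\lambda)$. For $\lambda=4$ this is at least $F(2)-F(4)>0.1903$. For $\lambda=\sqrt{6d}$ it exceeds $1-2/\sqrt d$, because $1-t/3\le F(t)\le2/t$. We can therefore fix $\lambda,D,l,K$ so that $0.99\le\|\x_1\|\le1.01$, the error given $J$ is at most $1$, and the difference of the two errors exceeds both $\gamma_d$ and $\gamma_d\,\E\|\x_1\|^2$.

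\subsection{Step 3: Transfer to Dimension $N$}

Let $\bm\Gamma\in\R^{N\times N_1}$ have i.i.d.\ $\mathcal N(0,1/N)$ entries, and put $\x=\bm\Gamma\x_1$. For the $m\times N$ sensing matrix $\A$, set $\A_1=(\A\A'/N)^{-1/2}\A\bm\Gamma$, and let $\bb P$ be the orthogonal projection onto $\ker\A$. Then $\A_1$ is a standard Gaussian matrix, and $(\A,\bb P\bm\Gamma)$ is independent of $(\A_1,\x_1,J)$.

The data $(\bm\Gamma,\A,\A\x)$ are equivalent to $(\A,\bb P\bm\Gamma,\A_1,\A_1\x_1)$. Hence the posterior mean of $\x$, with or without $J$, is $\bm\Gamma\bar\x_1$, where $\bar\x_1$ is the corresponding posterior mean in Step 1. Since $\A_1(\x_1-\bar\x_1)=0$,
\[
\E\|\bm\Gamma(\x_1-\bar\x_1)\|^2=\E\|\bb P\bm\Gamma(\x_1-\bar\x_1)\|^2=\Big(1-\frac mN\Big)\E\|\x_1-\bar\x_1\|^2 .
\]
Also $\E\|\x\|^2=\E\|\x_1\|^2$. Let $\mathsf R$ and $\mathsf R_J$ be the minimum mean squared errors for $\x$ without and with $J$, averaged over $\bm\Gamma$. We have shown that $\mathsf R_J\le1$ and
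\begin{equation}\label{eq:gap}
\mathsf R-\mathsf R_J>\gamma_d\Big(1-\frac mN\Big)\max\big\{1,\E\|\x\|^2\big\}.
\end{equation}

\subsection{Step 4: The Two Assertions}

For each $\bm\Gamma$, let $\Delta_p$ be a Borel version of the posterior mean of $\x$ given the measurements and $J=p$. By \eqref{eq:gap}, we can fix $\bm\Gamma$ so that $\x\ne0$ almost surely and the difference of the two errors exceeds $\gamma_d(1-m/N)\E[\|\x\|^2\mid\bm\Gamma]$. No procedure has smaller average error than the posterior mean. So \eqref{eq:regret} holds strictly on average over $\x$, and hence for some $\x\ne0$.

For the second assertion, suppose that $\cost=0$. For each $\bm\Gamma$, take a procedure satisfying \eqref{eq:cost} for these decoders, and project its output onto the ball of radius $1.1$. If $\|\x\|\le1.1$, the projection does not increase the error and leaves it at most $2.2$. Integrating \eqref{eq:cost}, the mean squared error is then at most
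\[
\int_0^{2.2}2s\,\big[\Pp(E^o+1.1\alpha>s)+\alpha\big]\,ds\le\E(E^o+1.1\alpha)^2+4.84\alpha .
\]
If $\|\x\|>1.1$, the squared error is at most $4\|\x\|^2$. These estimates bound the minimum mean squared error for each $\bm\Gamma$. Averaging over $\bm\Gamma$ and using $\E(E^o)^2\le\mathsf R_J\le1$, we get
\[
\mathsf R\le\mathsf R_J+7.1\alpha+4\,\E\big[\|\x\|^2;\ \|\x\|>1.1\big].
\]
Write $\|\x\|^2=\|\x_1\|^2Y$, where $NY$ is chi-square with $N$ degrees of freedom. The event $\|\x\|>1.1$ implies $Y>1.18$, and then $Y\le36.5(Y-1)^2$. The last term above is therefore at most $300/N\le0.015$. Thus $\mathsf R-\mathsf R_J\le0.086$, whereas \eqref{eq:gap} gives $\mathsf R-\mathsf R_J>0.095$. This contradiction completes the proof.\qed

\section{Proof of Theorem \ref{thm:many}}\label{app:many}

Suppose that the property in Definition \ref{def:cost} holds for some $\mcv\le(\log d-18\sqrt m)/7$. Let $\sigma=1$. Draw centers $\bb c_1,\dots,\bb c_{dK}$ independently from $\mathcal N(0,\bb I/N)$, with $K$ chosen below. Divide them into $d$ classes of size $K$, and let $\x=\bb c_k$ for a uniform index $k$. All probabilities include the randomness of the centers.

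For a matrix $\A$ with $M$ rows, put $\bb S=\bb I+\A\A'/N$ and
\[
\iota_M(j)=\log\frac{\varphi_{\bb I}(\y-\A\bb c_j)}{\varphi_{\bb S}(\y)} .
\]
For $j\ne k$ we have $\E\,e^{\iota_M(j)}=1$. For the true index,
\[
\iota_M(k)=\tfrac12\log\det\bb S+\tfrac12\big(\y'\bb S^{-1}\y-\|\bb n\|^2\big).
\]
Given $\A$, the second term is half the difference of two chi-square variables with $M$ degrees of freedom. It has mean zero and variance at most $2M$. The first term has gradient $\bb S^{-1}\A/N$, of squared Frobenius norm at most $M/(4N)$. By the Gaussian Poincar\'e inequality, $\mathrm{Var}\,\iota_M(k)\le3M$. With $I_M=\E\,\iota_M(k)\ge0$, it follows that
\begin{equation}\label{eq:cheb}
\Pp\big(|\iota_M(k)-I_M|\ge6\sqrt M\big)\le1/12 .
\end{equation}
The Hadamard--Fischer determinant inequality and Jensen's inequality give $I_{M+1}\le I_M+\frac12\log2\le I_M+0.35$, with $I_0=0$.

Set $\gamma=I_m-6\sqrt m$ and $K=\lceil e^{\gamma-3}\rceil$. Let $\Delta_p$ return the first center of class $p$ with $\iota_m(j)>\gamma$, or zero if there is none. By \eqref{eq:cheb} and Markov's inequality,
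\[
\Pp(E^o>0)\le1/12+(K-1)e^{-\gamma}<0.14 .
\]
Next, $\Pp(\|\bb c_k\|^2>3)\le1/(2N)\le0.25$. A ball of radius $0.04$ has $\mathcal N(0,\bb I/N)$-measure at most $(0.04\sqrt e)^N$, and $dK\le2e^{1.175N}$. So another center lies within $0.04$ of $\bb c_k$ with probability at most $2e^{-1.5N}\le0.1$. Outside these two events, an estimate with error at most $\alpha\|\x_{\rm g}\|\le0.02$ identifies $k$.

Apply \eqref{eq:cost} with $s=0$ for each realization of the centers. It follows that the maximum a posteriori index $\hat k$, computed from $M=m+\mcv$ measurements, satisfies
\begin{equation}\label{eq:half}
\Pp(\hat k=k)\ge1-0.14-0.01-0.25-0.1=0.5 .
\end{equation}

On the other hand, put $\gamma_1=\log(dK)-3$. The assumed bound on $\mcv$ gives
\[
\gamma_1\ge I_m+\log d-12\sqrt m\ge I_m+7\mcv+6\sqrt m\ge I_M+6\sqrt M .
\]
Let $\mathrm Q$ be the law under which, given $\A$, the vector $\y$ is $\mathcal N(0,\bb S)$ and independent of the centers. The law of the centers and data given $k=j$ has density $e^{\iota_M(j)}$ with respect to $\mathrm Q$. Hence
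\[
\Pp(\hat k=k)\le\Pp\big(\iota_M(k)>\gamma_1\big)+\frac{e^{\gamma_1}}{dK}\sum_j\mathrm Q(\hat k=j)\le\frac1{12}+e^{-3}<0.14 ,
\]
which contradicts \eqref{eq:half}.\qed

\end{document}
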